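\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\sD}{\mathscr D}
\newcommand{\sK}{\mathscr K}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\D}{\Delta}
\newcommand{\les}{\leqslant}
\newcommand{\ges}{\geqslant}

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE VISCOSITY CHARACTERIZATION\\[1mm]
FOR STOCHASTIC IMPULSE CONTROL WITH A DECISION LAG}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\footnotesize\noindent{\bf Abstract.}
Li and Yong characterized the value function of a finite horizon impulse control problem with a decision lag as the unique viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. Uniqueness holds in a class of bounded functions that are Lipschitz in the state and $\frac12$-H\"older in time and in elapsed time. We give a short proof under their assumptions: the coefficients are bounded, continuous and Lipschitz in the state, the diffusion may degenerate, and the impulse cost is continuous, coercive, subadditive and nonincreasing in time. One estimate for postponed impulses gives the regularity of the value function and reduces dynamic programming to a finite recursion. Uniqueness is proved by inserting a smooth function between a subsolution and a supersolution on a short time interval. The proof needs no doubling of variables, and none of Alexandrov's theorem, Jensen's lemma and the Crandall--Ishii lemma.\par}

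\section{Introduction}

Let $W(\cdot)$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\mathbb F=\{\cF_s\}_{s\ges0}$ be its augmented filtration. Fix a horizon $T>0$, a {\it decision lag} $\delta\in(0,T)$ and a closed convex cone $K\subseteq\R^n$. The state equation is
\begin{equation}\label{state}
X(s)=x+\int_t^sb(\theta,X(\theta))d\theta+\int_t^s\sigma(\theta,X(\theta))dW(\theta)+\xi(s),\qquad s\in[t,T],
\end{equation}
where $\xi(s)=\sum_{\tau_i\les s}\xi_i$ is an {\it impulse control} with times $\tau_i$ and sizes $\xi_i\in K$. Impulses made before $T$ must be at least $\delta$ apart. The initial data therefore include the {\it elapsed time} $r$ since the previous impulse, and the triple $(t,r,x)$ ranges over $\sD=[0,T]\times[0,T]\times\R^n$. To each control in the admissible class $\sK_r[t,T]$, defined in Section 2, we assign the cost
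$$J(t,r,x;\xi(\cdot))=\E\Big[\int_t^Tg(s,X(s))ds+h(X(T))+\sum_{\tau_i\les T}\ell(\tau_i,\xi_i)\Big].$$

\noindent{\bf Problem (IC).} Given $(t,r,x)\in\sD$, minimize this cost. The {\it value function} is
$$V(t,r,x)=\inf_{\xi(\cdot)\in\sK_r[t,T]}J(t,r,x;\xi(\cdot)).$$

This formulation is due to Li and Yong \cite{LY}. Under hypotheses (H1)--(H2) below, their main result \cite[Theorem 4.2]{LY} identifies $V$ as the only viscosity solution of the HJB equation \eqref{HJB} that satisfies the bounds \eqref{S1}--\eqref{S2}. They prove continuity in each variable separately and then a continuous time dynamic programming principle. Their uniqueness proof doubles all the variables, regularizes by sup- and inf-convolution, and applies Alexandrov's theorem and Jensen's lemma. Quoting the Crandall--Ishii lemma \cite{CIL} is the usual way to shorten such an argument, but that lemma rests on the same machinery.

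Let us mention some related work. Bruder and Pham \cite{BP} gave a viscosity characterization for a model with both a decision lag and an execution delay, using iterations over subdomains and over the number of pending orders. Granato and Zidani \cite{GZ} proved a comparison principle for deterministic switching with a lag, where the equation is of first order. Hamad\`ene and Hdhiri \cite{HH} treated delayed impulses by probabilistic methods. Regragui, Vanmaele and Benth \cite{RVB} studied swing options with waiting times through iterated optimal stopping, and also obtained a viscosity characterization. These papers concern other models, and we know of no other proof of the theorem of \cite{LY}.

In this paper we prove that theorem, with the same hypotheses, test functions and uniqueness class. The proof rests on three observations.

First, postponing every impulse by at most $\D$ raises the cost by at most $C\sqrt\D$. Postponement is already used in \cite[Section 2]{LY}. Because the coefficients are bounded, the estimate can be made independent of the impulse sizes. It then gives continuity in all variables at once, and it allows us to restrict impulses to a time grid, where dynamic programming is a finite recursion. The argument of Barles and Souganidis \cite{BS} turns this recursion into the viscosity property.

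Second, adding an explicit function of $(t,r)$ makes any subsolution strict, both in the differential inequality and in the obstacle inequality. Passing to a strict subsolution is a standard device in impulse control, see K.~Ishii \cite{I}, and an auxiliary function also enters the comparison proof of \cite{GZ}. Here the function can be chosen independent of the state, because every impulse resets $r$ to zero.

Third, suppose the coefficients are mollified at scale $\rho$ and the linear equation is solved backward from smooth data at time $s$. The singular part of the Hessian of the solution is $O(\sqrt{s-t}/\rho)$, whereas the coefficients have changed by $O(\rho)$. As $\rho\to0$, the error in the original equation is therefore $O(\sqrt{s-t})$. On a short interval, strictness absorbs this error, and one smooth function serves as a test function for both the subsolution and the supersolution. Proving uniqueness through stochastic representations goes back to Lions \cite{L}. Other constructions of smooth approximate subsolutions are Krylov's shaking of coefficients \cite{K2}, a version of which Qiu \cite{Q} recently used for comparison, and the commutation lemma of Mitake and Tran \cite{MT}. Our construction needs only the backward Kolmogorov equation with smooth coefficients.

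Section 2 contains the postponement estimate, and Section 3 the recursion and the HJB equation. Section 4 proves the main theorem, with the computation behind the third observation given in the appendix. Section 5 has some closing comments.

\section{The Value Function and Its Regularity}

The hypotheses are those of \cite{LY}, with constants $L,\ell_0,\alpha>0$.

\medskip
\noindent{\bf(H1)} The maps $b:[0,T]\times\R^n\to\R^n$ and $\sigma:[0,T]\times\R^n\to\R^{n\times d}$ are continuous, and
$$|b(t,x)|+|\sigma(t,x)|\les L,\qquad|b(t,x)-b(t,\hat x)|+|\sigma(t,x)-\sigma(t,\hat x)|\les L|x-\hat x|.$$

\noindent{\bf(H2)} The maps $g:[0,T]\times\R^n\to\R$, $h:\R^n\to\R$ and $\ell:[0,T]\times K\to\R$ are continuous, $\ell$ is nonincreasing in $t$, and
\begin{gather*}
|g(t,x)|+|h(x)|\les L,\qquad|g(t,x)-g(t,\hat x)|+|h(x)-h(\hat x)|\les L|x-\hat x|,\\
\ell(t,\xi+\hat\xi)<\ell(t,\xi)+\ell(t,\hat\xi),\qquad\ell(t,\xi)\ges\ell_0+\alpha|\xi|.
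\end{gather*}

\begin{definition}
The class $\sK_r[t,T]$ consists of the controls $(\tau_i,\xi_i)_{i\ges1}$ with the following properties. The $\tau_i$ form a nondecreasing sequence of stopping times with values in $[t,T]\cup\{\infty\}$, and
\begin{equation}\label{lag}
\tau_1\ges\big(t+(\delta-r)^+\big)\wedge T,\qquad\tau_{i+1}\ges(\tau_i+\delta)\wedge T.
\end{equation}
Each $\xi_i$ is $K$-valued and $\cF_{\tau_i}$-measurable, and $\E\sum_{\tau_i\les T}\ell(\tau_i,\xi_i)<\infty$.
\end{definition}

Here $\tau_i=\infty$ means that the $i$-th impulse is not made. The truncation in \eqref{lag} expresses the convention of \cite{LY} that the lag does not apply at time $T$. All proofs below remain valid if the $\xi_i$ are also required to be square integrable.

An admissible control has finitely many impulses almost surely, and at most $k=\lfloor T/\delta\rfloor+1$ of them occur before $T$. Written for $Y=X-\xi$, equation \eqref{state} has bounded, progressively measurable, Lipschitz coefficients, so it has a unique solution. We denote the solution without impulses by $X^0(\cdot\,;t,x)$. We put $M=L(T+1)$, and $C$ denotes a constant that may change from one occurrence to the next.

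Call a function $v$ {\it flat} if $v(t,r,x)=v(t,r\wedge\delta,x)$. This identity also extends a flat function to all $r\ges0$. The class $\sK_r[t,T]$ depends on $r$ only through $r\wedge\delta$, so $V$ is flat.

\begin{theorem}\label{reg}
Under {\rm(H1)--(H2)}, there is a constant $C$ such that, on $\sD$,
\begin{gather}
|V(t,r,x)|\les M,\label{S1}\\
|V(t,r,x)-V(\hat t,\hat r,\hat x)|\les C\big(|t-\hat t|^{1/2}+|r\wedge\delta-\hat r\wedge\delta|^{1/2}+|x-\hat x|\big).\label{S2}
\end{gather}
\end{theorem}

We deduce this from the following estimate.

\begin{lemma}\label{delay}
Assume {\rm(H1)--(H2)}, and let $|t-\hat t|\les\D\les2T$. Suppose that $\xi(\cdot)\in\sK_r[t,T]$ and $\hat\xi(\cdot)\in\sK_{\hat r}[\hat t,T]$ have the same sizes $\xi_i$, and that $\tau_i\les\hat\tau_i\les\tau_i+\D$ for all $i$. Then
$$J(\hat t,\hat r,\hat x;\hat\xi(\cdot))\les J(t,r,x;\xi(\cdot))+C\big(|x-\hat x|+\sqrt\D\big),$$
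where $C$ does not depend on the controls, the initial triples or $\D$.
\end{lemma}

\begin{proof}
Put $a=t\vee\hat t$. On $[a,T]$ the two controls agree outside the random set $I=\bigcup_{\tau_i<T}[\tau_i,\hat\tau_i)$. This set has measure at most $k\D$ and does not contain $T$. Let $X,\hat X$ be the two states, and let $Y=X-\xi$, $\hat Y=\hat X-\hat\xi$. For each of $c=b,\sigma,g$,
\begin{equation}\label{coef}
|c(s,X(s))-c(s,\hat X(s))|\les L|Y(s)-\hat Y(s)|+2L\chi_I(s),\qquad s\in[a,T].
\end{equation}
Since $b$ and $\sigma$ are bounded, $\E|Y(a)-\hat Y(a)|^2\les C(|x-\hat x|^2+\D)$. It\^o's isometry, \eqref{coef} and Gronwall's inequality then give
$$\sup_{s\in[a,T]}\E|Y(s)-\hat Y(s)|^2\les C(|x-\hat x|^2+\D).$$
By \eqref{coef} and the identity $X(T)-\hat X(T)=Y(T)-\hat Y(T)$, the expected running costs on $[a,T]$ and the expected terminal costs differ by at most $C(|x-\hat x|+\sqrt\D)$. The running cost before $a$ has absolute value at most $L\D$. Finally, $\ell(\hat\tau_i,\xi_i)\les\ell(\tau_i,\xi_i)$ whenever $\tau_i\les T$.
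\end{proof}

\begin{proof}[Proof of Theorem \ref{reg}]
The control without impulses gives $V\les M$, and $\ell\ges0$ gives $V\ges-M$. For \eqref{S2} we may assume $r,\hat r\les\delta$. Put $\D=|t-\hat t|+|r-\hat r|$. Given a control in $\sK_r[t,T]$, replace each finite $\tau_i$ by $(\tau_i+\D)\wedge T$. The new control belongs to $\sK_{\hat r}[\hat t,T]$, because $t+\delta-r+\D\ges\hat t+\delta-\hat r$. Lemma \ref{delay} yields $V(\hat t,\hat r,\hat x)\les V(t,r,x)+C(|x-\hat x|+\sqrt\D)$. Now exchange the two triples.
\end{proof}

For a bounded function $v$, define
$$N[v](t,x)=\inf_{\xi\in K}\big\{v(t,0,x+\xi)+\ell(t,\xi)\big\}.$$
By coercivity of $\ell$, the infimum may be restricted to a compact subset of $K$ that does not depend on $(t,x)$. Hence $N[v]$ is continuous if $v$ is. Moreover,
\begin{equation}\label{Nmon}
N[u](t,x)-N[v](t,x)\les\sup_{y\in\R^n}(u-v)(t,0,y).
\end{equation}
Since $K+K\subseteq K$ and $\ell$ is subadditive, several impulses at $T$ can be merged into one without raising the cost. Therefore
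\begin{equation}\label{term}
V(T,r,x)=\bar h(x):=\min\Big\{h(x),\ \inf_{\xi\in K}\big[h(x+\xi)+\ell(T,\xi)\big]\Big\}.
\end{equation}

\section{Discrete Dynamic Programming and HJB Equation}

Let $\D=\delta/m$ with $m$ a positive integer, and set
$$\Pi_\D=\{T,T-\D,T-2\D,\dots\}\cap[0,T],\qquad G_\D=\Pi_\D\times\{0,\D,2\D,\dots\}\times\R^n.$$
Waiting for one step is described by the operator
$$Sv(t,r,x)=\E\Big[v\big(t+\D,r+\D,X^0(t+\D;t,x)\big)+\int_t^{t+\D}g\big(s,X^0(s;t,x)\big)ds\Big].$$
Define $V_\D$ on $G_\D$ by $V_\D(T,r,x)=\bar h(x)$ and, for $t<T$,
\begin{equation}\label{rec}
V_\D=\begin{cases}SV_\D,&r<\delta,\\ \min\{SV_\D,\,N[V_\D]\},&r\ges\delta.\end{cases}
\end{equation}
This backward recursion is explicit: $N$ uses only the values at $r=0$, which the first line supplies. By induction, $V_\D$ is bounded and Lipschitz in $x$.

\begin{theorem}\label{DPP}
Under {\rm(H1)--(H2)}, we have $0\les V_\D-V\les C\sqrt\D$ on $G_\D$, with $C$ independent of $\D$.
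\end{theorem}

\begin{proof}
Fix $(t,r,x)\in G_\D$. Call an admissible control a {\it grid control} if all its finite impulse times lie in $\Pi_\D$. Rounding finite impulse times up to $\Pi_\D$ preserves \eqref{lag}, since $\delta$ is a multiple of $\D$. By Lemma \ref{delay}, it suffices to show that $V_\D(t,r,x)$ is the infimum of $J$ over grid controls.

Take a grid control. For $s\in\Pi_\D\cap[t,T]$, let $R(s)$ be the time since the last impulse in $[t,s)$, or $r+s-t$ if there is none. Put $Z(s)=(s,R(s),X(s-))$, where $X(t-)=x$. Let $s<T$. If no impulse is made at $s$, we use $V_\D(Z(s))\les SV_\D(Z(s))$. If the impulse $\xi_i$ is made at $s$, then $R(s)\ges\delta$, and \eqref{rec} gives
$$V_\D(Z(s))\les\ell(s,\xi_i)+V_\D(s,0,X(s))=\ell(s,\xi_i)+SV_\D(s,0,X(s)).$$
By the Markov property of $X^0$ at the deterministic time $s$, both inequalities read
\begin{equation}\label{step}
V_\D(Z(s))\les\sum_{\tau_i=s}\ell(s,\xi_i)+\E\Big[\int_s^{s+\D}g(\theta,X(\theta))d\theta+V_\D(Z(s+\D))\Bigm|\cF_s\Big].
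\end{equation}
At time $T$, \eqref{term} gives
\begin{equation}\label{last}
V_\D(Z(T))\les\sum_{\tau_i=T}\ell(T,\xi_i)+h(X(T)).
\end{equation}
Taking expectations and summing, we get $V_\D(t,r,x)\les J(t,r,x;\xi(\cdot))$.

Conversely, fix $\e>0$ and a dense sequence in $K$, and build a control forward in time. At a grid time $s<T$, make an impulse exactly when $V_\D(Z(s))<SV_\D(Z(s))$. In that case $R(s)\ges\delta$ and $V_\D(Z(s))=N[V_\D](s,X(s-))$. At $T$, make one exactly when $\bar h(X(T-))<h(X(T-))$. As its size, take the first term of the sequence that comes within $\e$ of the infimum in $N[V_\D]$ or in $\bar h$, respectively. These choices are Borel functions of $Z(s)$, and the sizes are bounded by coercivity. We obtain a grid control for which \eqref{step} and \eqref{last} are equalities up to $\e$ for each impulse made. Its cost is at most $V_\D(t,r,x)+(k+1)\e$.
\end{proof}

For $\f$ of class $C^{1,1,2}$, write
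$$\cA\f=\f_t+\f_r+\langle b,\f_x\rangle+\tfrac12{\rm tr}\,[\sigma^\top\f_{xx}\sigma]+g.$$
If $\f$ is constant outside a compact set, It\^o's formula gives
$$(S\f-\f)(t,r,x)=\E\int_t^{t+\D}\cA\f\big(s,r+s-t,X^0(s;t,x)\big)ds.$$
For such $\f$ the function $\cA\f$ is bounded and continuous. As $b$ and $\sigma$ are bounded, it follows that
\begin{equation}\label{cons}
\D^{-1}(S\f-\f)(z_\D)\to\cA\f(z_0)
\end{equation}
whenever $\D\to0$ and $G_\D\ni z_\D\to z_0=(t_0,r_0,x_0)$ with $t_0<T$. Thus \eqref{rec} leads to the HJB equation of \cite{LY}:
\begin{equation}\label{HJB}
\begin{cases}
\min\big\{\cA v,\ \widehat N[v]-v\big\}=0&\text{on }[0,T)\times[0,T)\times\R^n,\\
v(T,r,x)=\bar h(x)&\text{for }(r,x)\in[0,T]\times\R^n,
\end{cases}
\end{equation}
where $\widehat N[v](t,r,x)$ equals $N[v](t,x)$ if $r\ges\delta$, and equals $2M$ if $r<\delta$.

\section{Characterization of the Value Function}

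Let $\widehat C(\sD)$ be the set of continuous flat functions $v$ on $\sD$ with $v\les M$. The next definition is \cite[Definition 4.1]{LY}. Local extrema are taken relative to $\sD$.

\begin{definition}
A function $v\in\widehat C(\sD)$ is a {\it viscosity subsolution} of \eqref{HJB} if $v(T,r,x)\les\bar h(x)$ for all $(r,x)$, and
$$\min\big\{\cA\f(z_0),\ \widehat N[v](z_0)-v(z_0)\big\}\ges0$$
whenever $\f\in C^{1,1,2}(\sD)\cap\widehat C(\sD)$ and $v-\f$ has a local maximum at $z_0\in[0,T)\times[0,T)\times\R^n$. A {\it viscosity supersolution} is defined by reversing both inequalities and using local minima. A {\it viscosity solution} has both properties.
\end{definition}

Any flat $C^{1,1,2}$ function $\f$ defined on an open time strip around $z_0$ may be used as a test function at $z_0$. Indeed, compose $\f-\f(z_0)$ with a smooth map $\R\to[-M,M]$ that is the identity near $0$, and multiply by a cutoff in $t$. The result is admissible and equals $\f-\f(z_0)$ near $z_0$.

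We can now state the theorem of Li and Yong.

\begin{theorem}\label{main}
Under {\rm(H1)--(H2)}, the value function $V$ is a viscosity solution of \eqref{HJB} satisfying \eqref{S1}--\eqref{S2}, and it is the only viscosity solution that satisfies these two bounds.
\end{theorem}

\begin{proof}[Proof that $V$ is a solution]
Theorem \ref{reg} gives the bounds and shows that $V\in\widehat C(\sD)$. The terminal condition is \eqref{term}. At points of $G_\D$ with $t<T$ and $r\ges\delta$, Theorem \ref{DPP} and \eqref{Nmon} give
$$V\les V_\D\les N[V_\D]\les N[V]+C\sqrt\D.$$
Letting $\D\to0$ and using continuity, we obtain $V\les\widehat N[V]$ on $\sD$.

Let $V-\f$ have a local minimum at $z_0=(t_0,r_0,x_0)$, with $t_0,r_0<T$. Add a constant to $\f$, subtract $|z-z_0|^4$, and join the result to the constant $-M-1$ by a cutoff around $z_0$. This leaves $\cA\f(z_0)$ unchanged. So we may assume that $\f$ is constant outside a compact set, and that
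$$(V-\f)(z_0)=0,\qquad(V-\f)(z)\ges|z-z_0|^4\wedge1\quad\text{on }[0,T]\times[0,\infty)\times\R^n.$$
By Theorem \ref{DPP}, for small $\D$ the function $V_\D-\f$ attains its minimum over $G_\D$ at some $z_\D$, and $z_\D\to z_0$. The operator $S$ is monotone and commutes with adding constants, so
\begin{equation}\label{touch}
(S\f-\f)(z_\D)\les(SV_\D-V_\D)(z_\D).
\end{equation}
Suppose $V(z_0)<\widehat N[V](z_0)$. Then, for small $\D$, either $z_\D$ has elapsed time less than $\delta$, or $V_\D<N[V_\D]$ at $z_\D$. In both cases the right side of \eqref{touch} is zero by \eqref{rec}, and \eqref{cons} gives $\cA\f(z_0)\les0$. Hence $V$ is a supersolution.

At a local maximum, the symmetric argument gives \eqref{touch} with the inequality reversed. Since $SV_\D\ges V_\D$, we obtain $\cA\f(z_0)\ges0$. Together with $V\les\widehat N[V]$, this shows that $V$ is a subsolution.
\end{proof}

For uniqueness we use the following approximation, which is proved in the appendix. Note that $U$ is not assumed to satisfy any equation.

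\begin{lemma}\label{smooth}
Assume {\rm(H1)--(H2)}, and let $U$ be a bounded function on $\sD$ satisfying \eqref{S2}. There is a constant $C_1$ with the following property. For every $s\in(0,T]$ and $\e>0$, there is a flat function $w\in C^{1,1,2}([0,s]\times[0,T]\times\R^n)$ such that
$$|w-U|+|\cA w|\les\e+C_1\sqrt{s-t}\qquad\text{on }[0,s]\times[0,T]\times\R^n.$$
\end{lemma}

\begin{proposition}\label{comp}
Assume {\rm(H1)--(H2)}. Let $u$ be a bounded viscosity subsolution of \eqref{HJB} satisfying \eqref{S2}, and let $v$ be a bounded viscosity supersolution. Then $u\les v$ on $\sD$.
\end{proposition}

\begin{proof}
{\it Step 1: a strict subsolution.} We first check that $u(t,\delta,x)\les N[u](t,x)$ everywhere, by the argument of \cite[Lemma A.1]{LY}. Given $(\bar t,\bar x)\in(0,T)\times\R^n$, the function $u(t,\delta,x)-j(|t-\bar t|^2+|x-\bar x|^2)$ has a maximum point $(t_j,x_j)$, which tends to $(\bar t,\bar x)$ as $j\to\infty$. The subsolution property at $(t_j,r_0,x_j)$, with any $r_0\in(\delta,T)$, gives the inequality at $(t_j,x_j)$ for large $j$. By continuity it holds everywhere.

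Fix $\eta>0$ and set
$$U=u+\eta\kappa,\qquad\kappa(t,r)=\frac{((\delta-r)^+)^2}{2\delta}-\delta-3(T-t).$$
The function $\kappa$ is flat, negative and $C^1$. It satisfies $\kappa_t+\kappa_r\ges2$ and $\kappa(t,0)=\kappa(t,\delta)+\delta/2$. Consequently, $U$ is bounded, satisfies \eqref{S2}, and lies below $v$ at time $T$. Moreover, for test functions $\phi$,
\begin{gather}
\cA\phi\ges2\eta\quad\text{at every local maximum of $U-\phi$ with $t,r<T$},\label{strict1}\\
U(t,\delta,x)\les N[U](t,x)-\eta\delta/2\quad\text{for all }(t,x).\label{strict2}
\end{gather}

{\it Step 2: a smooth function near $U$.} Let $C_1$ be given by Lemma \ref{smooth}. Put $\gamma=\min\{\eta/2,\eta\delta/8\}$, and fix $\lambda>0$ with $C_1\sqrt\lambda+\eta\lambda\les\gamma/2$. We claim that, for every $s\in(0,T]$,
\begin{equation}\label{claim}
U\les v\ \text{ at }t=s\quad\Longrightarrow\quad U\les v\ \text{ for }t\in[a,s],\quad\text{where }a=(s-\lambda)^+.
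\end{equation}
Since $\lambda$ does not depend on $s$, finitely many applications of \eqref{claim} give $U\les v$ on $\sD$. Letting $\eta\to0$ then proves the proposition.

Assume $U\les v$ at time $s$. For $0<\e\les\gamma/2$, take $w$ from Lemma \ref{smooth} and put $\f=w-\eta(s-t)$. On $Q=(a,s]\times[0,\delta]\times\R^n$ we have $|\f-U|\les\gamma$ and $|\cA\f-\eta|\les\gamma$. In view of \eqref{strict2} and \eqref{Nmon}, this gives
\begin{equation}\label{phi}
\eta/2\les\cA\f\les3\eta/2,\qquad\f(t,\delta,x)\les N[\f](t,x)-\eta\delta/4.
\end{equation}

{\it Step 3: comparison with $\f$.} Let $F$ be either $U-\f$ or $\f-v$. In both cases $F$ is bounded and continuous, and $F\les\e$ at time $s$. We show that $\mu:=\sup_QF\les\e$.

Suppose that $\mu>\e$, and let $\psi(t,x)=\sqrt{1+|x|^2}+(t-a)^{-1}$. For $\beta>0$, the function $F-\beta\psi$ attains its maximum over $Q$ at some $z_\beta=(t_\beta,r_\beta,x_\beta)$, and $F(z_\beta)\to\mu$ as $\beta\to0$. Thus $a<t_\beta<s$ for small $\beta$. By flatness, $z_\beta$ is then a local maximum relative to $\sD$. Since $\psi_t<0$ and $\psi_x,\psi_{xx}$ are bounded, \eqref{phi} shows that, for small $\beta$,
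$$\cA(\f+\beta\psi)<2\eta,\qquad\cA(\f-\beta\psi)>0\qquad\text{on }Q.$$

If $F=U-\f$, the first inequality contradicts \eqref{strict1}.

If $F=\f-v$, then $v-(\f-\beta\psi)$ has a local minimum at $z_\beta$, and the second inequality forces $\widehat N[v](z_\beta)\les v(z_\beta)$. As $v<2M$, this means that $r_\beta=\delta$ and $N[v](t_\beta,x_\beta)\les v(z_\beta)$. By \eqref{phi} and \eqref{Nmon},
$$F(z_\beta)\les N[\f](t_\beta,x_\beta)-N[v](t_\beta,x_\beta)-\eta\delta/4\les\mu-\eta\delta/4,$$
which contradicts $F(z_\beta)\to\mu$.

Hence $U\les\f+\e\les v+2\e$ on $Q$. Letting $\e\to0$, and using flatness and continuity, we obtain \eqref{claim}.
\end{proof}

If two viscosity solutions satisfy \eqref{S1}--\eqref{S2}, Proposition \ref{comp} applies to them in either order, so they are equal. This completes the proof of Theorem \ref{main}.

\section{Conclusion}

Under (H1)--(H2), we have derived the viscosity characterization of \cite{LY} from a postponement estimate, a finite recursion and a maximum principle. The lag is used twice: it bounds the number of impulses before $T$ in Lemma \ref{delay}, and it provides the margin in \eqref{strict2}. Lemma \ref{smooth} relies on $\cA$ being affine, so we make no claim for problems that also have a continuously acting control. The construction of an optimal control and the limit $\delta\to0$, also discussed in \cite{LY}, are separate from Theorem \ref{main} and are not treated here.

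\section*{Appendix}

We recall the classical theorem on the backward Kolmogorov equation; see \cite[Sections 2.8--2.9]{K1}. It holds in any dimension and requires no nondegeneracy.

\medskip
\noindent{\bf Theorem A.1.} {\it Suppose that $b,\sigma,g$ and their $x$-derivatives of every order are bounded and continuous in $(t,x)$. Let $f$ be smooth and bounded, with bounded derivatives of every order. Then $x\mapsto X^0(\theta;t,x)$ is twice differentiable in $L^p(\Omega)$ for every $1\les p<\infty$, and its derivatives solve the formally differentiated equations. The function
$$w(t,x)=\E\Big[f(X^0(s;t,x))+\int_t^sg(\theta,X^0(\theta;t,x))d\theta\Big]$$
belongs to $C^{1,2}([0,s]\times\R^n)$, its $x$-derivatives may be computed under the expectation, and $w_t+\langle b,w_x\rangle+\frac12{\rm tr}\,[\sigma^\top w_{xx}\sigma]+g=0$.}

\begin{proof}[Proof of Lemma \ref{smooth}]
In this proof, $C$ is independent of $s$, $\e$ and $\rho$.

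Define $f(r,x)$ on $\R\times\R^n$ by averaging $U(s,(r+q)^+,x+y)$ against a smooth probability density in $(q,y)$, supported near the origin and inside $\{q>0\}$. Then $f$ is flat and smooth, it is bounded together with each of its derivatives, and $|f_x|\les C$. Taking the support small enough, we have $|f(r,x)-U(s,r,x)|\les\e/2$ for $r\ges0$.

Keep $f$ fixed. For $c=b,\sigma,g$, let $c^\rho$ be a mollification of $c$ in $x$ at scale $\rho>0$, so that
$$|c^\rho|+|c^\rho_x|\les C,\qquad|c^\rho-c|\les C\rho,\qquad|c^\rho_{xx}|\les C/\rho.$$
Let $X$ be the diffusion with coefficients $b^\rho,\sigma^\rho$ and $X(t)=x$, and define
$$w(t,r,x)=\E\Big[f\big(r+s-t,X(s)\big)+\int_t^sg^\rho(\theta,X(\theta))d\theta\Big].$$
This function is flat. Since $U$ satisfies \eqref{S2} and $\E|X(s)-x|\les C\sqrt{s-t}$, we have
\begin{equation}\label{A1}
|w-U|\les\e/2+C\sqrt{s-t}.\tag{A.1}
\end{equation}
Apply Theorem A.1 to the $(n+1)$-dimensional process $\theta\mapsto(r+\theta-t,X(\theta))$. It shows that $w\in C^{1,1,2}$ and $\cA^\rho w=0$, where $\cA^\rho$ is $\cA$ with the mollified coefficients.

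The derivatives $X_i=\partial_{x_i}X$ and $X_{ij}=\partial_{x_i}\partial_{x_j}X$ satisfy $X_i(t)=e_i$, $X_{ij}(t)=0$ and
\begin{align*}
dX_i&=b^\rho_xX_i\,d\theta+\sigma^\rho_xX_i\,dW,\\
dX_{ij}&=\big(b^\rho_xX_{ij}+b^\rho_{xx}[X_i,X_j]\big)d\theta+\big(\sigma^\rho_xX_{ij}+\sigma^\rho_{xx}[X_i,X_j]\big)dW.
\end{align*}
The first equation is linear with coefficients bounded by $C$, so $\E|X_i(\theta)|^4\les C$. The second then gives
$$\E|X_{ij}(\theta)|^2\les C\int_t^\theta\big(\E|X_{ij}(\theta')|^2+\rho^{-2}\big)d\theta',$$
and hence $\E|X_{ij}(\theta)|^2\les C(\theta-t)/\rho^2$ by Gronwall's inequality. Differentiating $w$ once gives $|w_x|\les C$. Differentiating twice gives
$$w_{x_ix_j}=\E\Big[f_{xx}[X_i(s),X_j(s)]+f_xX_{ij}(s)+\int_t^s\big(g^\rho_{xx}[X_i,X_j]+g^\rho_xX_{ij}\big)d\theta\Big],$$
so that $|w_{xx}|\les C\|f_{xx}\|_\infty+C\sqrt{s-t}/\rho$. Therefore
$$|\cA w|=|\cA w-\cA^\rho w|\les C\rho\big(1+|w_x|+|w_{xx}|\big)\les C\rho\big(1+\|f_{xx}\|_\infty\big)+C\sqrt{s-t}.$$
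Choose $\rho$ so that the first term on the right is at most $\e/2$, and add \eqref{A1}.
\end{proof}

\end{document}
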